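# The Polynomial-Time Approximation Threshold of the Edge Blocker Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well an attack on the dominating sets of a network can be approximated in polynomial time. The minimum edge blocker dominating set problem asks for a cheapest set of edges whose deletion raises the weight of every dominating set to at least $r$. For arbitrary positive weights and deletion costs, we give a deterministic algorithm that spends no more than the optimum and reaches weight $r/\rho$, where $\rho=(1+o(1))\ln\Delta$ and $\Delta$ is the maximum degree. The same ratio holds for the budgeted version, with no violation of the budget. Unless NP = RP, the ratio $(1-\varepsilon)\ln n$ is unattainable on $n$-vertex graphs, even by an algorithm that only finds the edges and does not evaluate them. For unit costs and fixed $0\le\tau<1$, we show under the same assumption that the best ratio with $n^\tau$ times the budget is $(1-\tau+o(1))\ln n$. Finally, we consider protecting a given number of edges before the attack. Protecting $1+\varepsilon$ times as many edges yields ratio $O(\varepsilon^{-1}\log\Delta)$. Without this slack, the Exponential Time Hypothesis excludes every polylogarithmic ratio.

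**Keywords:** network interdiction, minimum weighted dominating set, approximation algorithms, hardness of approximation, network protection

## 1 Introduction

An interdiction problem asks which elements of a network should be removed in order to make some task on it expensive. In the *blocker* setting, the damage is prescribed and the cost of the attack is minimized. In the *most vital elements* setting, the budget is prescribed and the damage is maximized.

Mahdavi Pajouh et al. (2015) introduced the blocker problem in which edges are removed and the task is to find a minimum weighted dominating set. This task is itself NP-hard, so the attacker must search among exponentially many attacks without being able to evaluate them. We show that this second level of optimization leaves the approximation threshold unchanged. It is $\ln n$, as for dominating set itself.

### 1.1 Problem description and motivation

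Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. Vertices have rational weights $w_v>0$, and edges have rational deletion costs $c_e>0$. We write $W(D)=\sum_{v\in D}w_v$ and $x(U)=\sum_{i\in U}x_i$ for any vector $x$. Let $E(v)$ be the set of edges at $v$, and let $y_+=\max\{y,0\}$.

A set $D$ *dominates* $U\subseteq V$ if it meets the closed neighborhood of every vertex of $U$. The least weight of a set dominating $V$ is $\gamma^{\mathbf w}(G)$, written $\gamma(G)$ for unit weights. Deleting the edge set $S$ gives the graph $G-S$. We study three problems.

* The *minimum edge blocker dominating set problem* (EBDP). Given $0<r\le W(V)$, find an attack attaining
$$z^*=\min\{c(S):\gamma^{\mathbf w}(G-S)\ge r\}.$$
* The *most vital edges dominating set problem* (VEDP). Given a budget $b$, find an attack attaining
$$\mathrm{OPT}(b)=\max\{\gamma^{\mathbf w}(G-S):c(S)\le b\}.$$
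* The *protection problem*. Given $b$ and an integer $f\ge0$, choose at most $f$ edges $P$ so as to minimize
$$\mathrm{val}(P)=\max\{\gamma^{\mathbf w}(G-S):S\subseteq E\setminus P,\ c(S)\le b\}.$$
The optimum is denoted by $\mathrm{val}^*$.

The first two problems describe an adversary who wants to make communication with all vertices costly. The third describes the owner of the network, who moves first.

We assume $b>0$, since a zero budget can be replaced by $\min_e c_e/2$. Throughout, $L=\max\{L_0,\lceil\ln(\Delta+1)\rceil\}$, where $L_0$ is a sufficiently large absolute integer constant.

### 1.2 Previous work and our contributions

Mahdavi Pajouh et al. (2015) studied EBDP with unit costs. They proved NP-hardness, identified facets and developed a branch-and-cut algorithm, and they proposed general deletion costs as a future direction. They also observed that $z^*$ cannot be approximated within any factor, because deciding whether $z^*=0$ is NP-hard. A polynomial-time guarantee must therefore relax $r$, and the question is by how much. Wei and Walteros (2022) give exact methods for a broader class of interdiction games.

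For unit weights and costs and $r=\gamma(G)+1$, the value $z^*$ is the bondage number (Fink et al., 1990). Its decision problem is $\Sigma_2^p$-complete (Hamada et al., 2026). Grüne and Wulf (2026) prove the same for a variant in which vertices are forbidden. We are not aware of a previous polynomial-time approximation guarantee for EBDP or VEDP on general graphs.

The closest approximation results concern *max-min set cover*, where one chooses, within a budget, the elements that are most expensive to cover. Suppose there are $p$ sets and $q$ elements. For a cardinality budget, Feige et al. (2007) obtained ratio $O(\log p\log q)$, and Gupta et al. (2014) improved this to $O(\log p+\log q)$. For a knapsack budget, the framework of Gupta et al. (2016) gives $O(\log p\log q)$ with randomization.

Up to an arbitrarily small additive term, max-min set cover is a special case of VEDP. Take the incidence graph, give each element the weight of its cheapest set, and join a hub of negligible weight to all vertices. Make only the hub–element edges affordable. Our main theorem thus gives ratio $(1+o(1))\ln(p+q)$ for a knapsack budget.

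Our algorithm shares with Gupta et al. (2014) the idea of rounding a packing whose items are small compared with the capacities. A single choice of item size loses a constant factor in our analysis. We obtain the leading constant 1 by combining two linear programs with different item sizes. Other borrowed techniques are credited where they are used.

In Section 2, we show that finding an attack is hard unless NP = RP (Theorem 1). This does not follow from the hardness of evaluating attacks: when no edge is affordable, evaluation is hard but the optimal attack is obvious. Section 3 presents a compact linear program and analytical bounds. Section 4 proves our main result, the ratio $L+O(L/\ln L)$ (Theorem 2), and the trade-off between budget and ratio for unit costs (Theorem 3). Section 5 treats protection, and Section 6 concludes.

## 2 Computational complexity of finding an attack

**Theorem 1** *Fix $0\le\tau<1$ and $0<\varepsilon<1-\tau$, and put $\rho_0=(1-\tau-\varepsilon)\ln n$. Unless NP = RP, no randomized polynomial-time algorithm performs either of the following tasks with probability at least $1/2$ on all sufficiently large graphs with unit weights and costs.*

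(a) *Given $b$, find $S$ with $|S|\le n^\tau b$ and $\gamma(G-S)\ge\mathrm{OPT}(b)/\rho_0$.*

(b) *Given $b$ and $f$, find $P$ with $|P|\le n^\tau f$ and $\mathrm{val}(P)\le\rho_0\,\mathrm{val}^*$.*

The idea is to place many formulas in one graph so that, if exactly one is satisfiable, every good solution must touch its part of the graph. An untouched formula can then be discarded.

A *projection game* has left vertices, right vertices, an alphabet $\Sigma$ and a distribution on constraints $(u,v,\psi)$. Here $u$ is a left vertex, $v$ is a right vertex and $\psi$ is a partial map from $\Sigma$ to $\Sigma$. A labeling satisfies the constraint if $\psi$ maps the label of $u$ to that of $v$. The *value* of the game is the largest probability with which a labeling satisfies a random constraint.

We use the following result of Dinur and Steurer (2014, Corollary 1.4 and Section 6). For large $\nu$, a 3-CNF formula of length at most $\nu$ can be converted in time $\nu^{O(1)}$ into a projection game, with the uniform distribution on a list of constraints. Its value is 1 if the formula is satisfiable and at most $(\ln\nu)^{-2}$ otherwise.

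Replace each left vertex $u$ by $\nu\deg(u)$ copies, and send each sampled constraint to a random copy. This preserves the value. We may thus assume that the left vertex of a random constraint is uniform over $k\ge\nu$ vertices, and that $k|\Sigma|\le g$, where $g$ is a fixed integer power of $\nu$.

The next definition is a sampled form of the set cover gadget of Lund and Yannakakis (1994), Feige (1998) and Moshkovitz (2015).

**Definition 1** *A random* test *is obtained by drawing a right vertex $v$ from its marginal distribution and then, independently for each $\beta\in\Sigma$, a constraint $(u_\beta,v,\psi_\beta)$ conditioned on $v$. A* pair *$(u,\sigma)$, consisting of a left vertex and a label,* covers *the test if $u=u_\beta$ and $\psi_\beta(\sigma)=\beta$ for some $\beta$.*

**Claim 1** *Let $0<\xi\le1/10$.*

(i) *In a game of value 1, some $k$ pairs together cover every test.*

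(ii) *In a game of value at most $\delta$, let $C$ be a set of pairs with $\delta|C|/k\le\xi^6$. With probability at least $\exp(-(1+4\xi)|C|/k)$, no pair of $C$ covers a random test.*

The proof of Claim 1 is given in the Appendix.

*Proof of Theorem 1.* By increasing $\tau$ slightly with $\tau+\varepsilon$ fixed, we may assume that $\tau$ is rational. Let $\nu$ be large, and put
$$\xi=\frac1{\lceil14/\varepsilon\rceil},\qquad N=g^{1/\xi},\qquad t=\left\lceil N^{(1+4\xi)/(1-\tau)}\right\rceil,\qquad b=Ng,\qquad f=N.$$

*Construction.* Take $t$ formulas of length at most $\nu$ whose games have the same $k$, and let $s=(1-7\xi)k\ln N$. Block $j$ of the graph $G$ has one vertex for each pair of game $j$. The union of all blocks is a clique.

Add $N$ mutually nonadjacent *test vertices*. Each draws an independent test from every game and is joined to the pairs that cover these tests. The sampling can be done with fair bits up to an exponentially small error.

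Since $n\le2tg$ and $\nu\le g=N^\xi$,
$$2\nu n^\tau b\le4N^{1+3\xi}t^\tau<t.\tag{1}$$
Also, $\ln n\le(1+6\xi)\ln N/(1-\tau)$. Hence $\rho_0\le(1-\varepsilon)(1+6\xi)\ln N\le(1-8\xi)\ln N$. As $k\ge1/\xi$, this gives
$$\rho_0(k+1)\le s.\tag{2}$$

Let $C$ be a set of at most $s$ vertices from blocks of unsatisfiable formulas. Claim 1(ii) applies in each block, because $(\ln\nu)^{-2}\ln N\to0$. So each test vertex, independently, has no neighbor in $C$ with probability at least
$$e^{-(1+4\xi)s/k}\ge N^{-1+3\xi}.$$
We have $s\le N^\xi\ln N\le N^{3\xi}/2$. By the Chernoff bound, the probability that $C$ misses at most $s$ test vertices is at most $\exp(-N^{3\xi}/8)$. There are $\exp(O(N^\xi\ln^2N))$ choices of $C$. With probability at least $1-2^{-\nu}$, therefore:

$(*)$ every such set $C$ misses more than $s$ test vertices.

*A good solution touches the satisfiable block.* Suppose that $(*)$ holds and that formula $j$ is the only satisfiable one. An edge set *touches* a block if one of its edges has an endpoint there.

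Let $S^*$ consist of the at most $b$ edges between block $j$ and the test vertices. In $G-S^*$, block $j$ dominates no test vertex, and each test vertex dominates no other. By $(*)$, $\gamma(G-S^*)>s$.

For (a), it follows that $\mathrm{OPT}(b)>s$. If $S$ does not touch block $j$, the $k$ pairs of Claim 1(i) dominate $G-S$. By (2), such an $S$ is not an acceptable output.

For (b), protect one edge from each test vertex to these $k$ pairs. The clique has more than $2b$ vertices by (1), so after any attack one of its vertices still dominates it. Hence $\mathrm{val}^*\le k+1$. If $P$ does not touch block $j$, then $S^*$ is available and $\mathrm{val}(P)>s$. By (2), such a $P$ is not an acceptable output.

*Discarding a formula.* Run the supposed algorithm $\nu$ times on $G$, ignoring outputs with more than $n^\tau b$ edges. By (1), some block is touched by none of the other outputs. Discard its formula.

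If exactly one formula was satisfiable, it survives with probability $1-O(2^{-\nu})$. If at least two were satisfiable, one of them certainly survives.

*Deciding satisfiability.* We prune the self-reduction tree, in the manner of Berman (1978) and Fortune (1979). Given a formula of length at most $\nu$, process its variables in order while keeping a list of partial assignments. At each variable, extend every assignment in both ways and compute the games of the restricted formulas. While $t$ of these games have the same $k$, discard one of them as above.

After each variable, at most $tg$ assignments remain, so there are polynomially many steps. If the input is satisfiable, then with probability $1-o(1)$ the list always contains an extendable assignment. We accept only if the final list contains a satisfying assignment. Thus 3-SAT belongs to RP. ∎

**Remark 1** The construction also gives a lower bound for EBDP. Use one block, $\tau=0$ and $r=\lfloor s\rfloor+1$. An unsatisfiable formula gives $z^*=0$ with high probability, while a satisfiable one gives $\gamma(G)\le k<r/\rho_0$. Unless NP = RP, no polynomial-time algorithm can therefore reach weight $r/((1-\varepsilon)\ln n)$ while deleting at most $\alpha z^*$ edges, however large $\alpha$ is.

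## 3 Linear programming formulation and analytical bounds

### 3.1 Local options and a lower bound

For a vertex $v$ and a number $\mu$, let $T_{v,\mu}=\{uv\in E:w_u<\mu\}$. We call $\mu$ a *level* of $v$ if it is the weight of $v$ or of a neighbor of $v$, and if $\mu\le w_v$ and $c(T_{v,\mu})\le b$.

**Definition 2** *An* option *at $v$ is a triple $o=(v,\mu,T)$, where $\mu$ is a level of $v$ and $T_{v,\mu}\subseteq T\subseteq E(v)$. We write $\mu_o=\mu$, $T_o=T$, $c_o=c(T)$ and*
$$N_o=\{v\}\cup\{u:uv\in E(v)\setminus T\}.$$

Every vertex of $N_o$ has weight at least $\mu_o$. We do not require $c_o\le b$. For a set $\mathcal A$ of options, put $\mu(\mathcal A)=\sum_{o\in\mathcal A}\mu_o$.

Let $M$ be the largest level of any vertex. Deleting the corresponding set $T_{v,M}$ costs at most $b$ and forces weight at least $M$.

**Proposition 1** *Let $\mathcal A$ be a set of options with $\sum_{o\in\mathcal A:\,u\in N_o}\mu_o\le\kappa w_u$ for all $u\in V$, where $\kappa>0$. Then $S=\bigcup_{o\in\mathcal A}T_o$ satisfies $\gamma^{\mathbf w}(G-S)\ge\mu(\mathcal A)/\kappa$.*

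*Proof.* A dominating set $D$ of $G-S$ meets $N_o$ for every $o\in\mathcal A$. Summing the hypothesis over $u\in D$ gives $\mu(\mathcal A)\le\kappa W(D)$. ∎

### 3.2 Linear programming formulation

For an integer $K\ge1$ and a rational $0<\eta<1$, consider the program
$$Z=\max\ \sum_o\mu_op_o\tag{3}$$
subject to $p\ge0$ and
$$\sum_{o:\,u\in N_o}\mu_op_o\le Kw_u\qquad\forall u\in V,\tag{4}$$
$$\sum_{o\text{ at }v}p_o\le1\qquad\forall v\in V,\tag{5}$$
$$\sum_oc_op_o\le\eta b.\tag{6}$$

This program has an equivalent form with $O(n+m\Delta)$ variables and constraints. For each level $\mu$ of $v$, let $p_{v,\mu}$ be the total mass of the options $(v,\mu,\cdot)$, and let $z_{v,\mu,e}$ be the mass of those containing $e\in E(v)$. Then $0\le z_{v,\mu,e}\le p_{v,\mu}$, with $z_{v,\mu,e}=p_{v,\mu}$ on $T_{v,\mu}$. Expressions (3)–(6) are linear in these variables. For example, the contribution of $(v,\mu)$ to (4) at a neighbor $u$ is $\mu(p_{v,\mu}-z_{v,\mu,uv})$.

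Conversely, any such numbers arise from the nested sets $\{e:z_{v,\mu,e}\ge\theta\}$, $0<\theta\le p_{v,\mu}$, each weighted by the length of its interval of values $\theta$. An optimal $p$ with polynomial support can therefore be computed in polynomial time.

The dual program minimizes $K\,w\cdot x+\pi(V)+\eta\lambda b$ over $x,\pi\in\mathbb R^V_{\ge0}$ and $\lambda\ge0$, subject to
$$\mu_o\,x(N_o)+\pi_v+\lambda c_o\ge\mu_o\qquad\text{for every option }o\text{ at every vertex }v.\tag{7}$$
Define $R=\pi(V)+2\lambda b$. By strong duality, an optimal dual solution satisfies
$$w\cdot x\le Z/K,\qquad R\le2Z/\eta.\tag{8}$$

### 3.3 An upper bound valid for every attack

**Proposition 2** *Let $c(S)\le b$ and $U\subseteq V$. Let $N_v$ be the closed neighborhood of $v$ in $G-S$, and let $\mu_v$ be the least weight in $N_v$.*

(a) *For every $X\in\mathbb R^V_{\ge0}$, some set $D$ dominating $U$ in $G-S$ satisfies*
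$$W(D)\le w\cdot X+\sum_{v\in U}\mu_ve^{-X(N_v)}.$$

(b) *If $(x,\pi,\lambda)\ge0$ satisfies (7) at all vertices of $U$, then $\sum_{v\in U}\mu_v(1-x(N_v))_+\le R$.*

(c) *For every $x\ge0$, we have $\sum_{v\in U}\mu_v\,x(N_v)\le(\Delta+1)\,w\cdot x$.*

*Proof.* (a) This is the classical sample-and-repair argument (see Alon and Spencer, 2016, Chapter 1). Select each vertex $u$ independently with probability $1-e^{-X_u}\le X_u$. For each undominated $v\in U$, add a lightest vertex of $N_v$. The expected weight is at most the stated bound.

(b) The triple $(v,\mu_v,S\cap E(v))$ is an option, because $T_{v,\mu_v}\subseteq S$. So (7) gives
$$\mu_v(1-x(N_v))_+\le\pi_v+\lambda c(S\cap E(v)).$$
In the sum over $U$, each edge is counted at most twice.

(c) A vertex $u$ lies in at most $\Delta+1$ sets $N_v$, and $\mu_v\le w_u$ for each of them. ∎

To connect (a) with (b), we use a consequence of convexity:
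$$e^{-\theta y}\le(1-y)_++e^{-\theta}\min\{1,y\}\qquad(\theta,y\ge0).\tag{9}$$

## 4 Rounding based approximation algorithm

### 4.1 Rounding within the budget

Fix an integer $H>K$, and put
$$\phi=H/K,\qquad\zeta=(\Delta+1)\,e^{H-K}\phi^{-H}.$$
Given an optimal solution $p$ of (3)–(6), let each vertex $v$ independently choose one of its options with the probabilities $p_o$, or no option with the remaining probability. Put $Y_{uv}=\mu_o/w_u$ if $v$ chooses $o$ and $u\in N_o$, and $Y_{uv}=0$ otherwise. Define
$$Q_{uv}=\phi^{-H}\prod_{v'\ne v}\bigl(1+(\phi-1)Y_{uv'}\bigr).$$
The *score* of an option $o$ chosen by $v$ is
$$\mu_o\Bigl(1-\sum_{u\in N_o}Q_{uv}\Bigr)-\frac Zb\,c_o.$$
Let $\Psi$ be the sum of the scores of the chosen options. It serves as a pessimistic estimator in the sense of Raghavan (1988).

---

**Algorithm 1** Rounding with parameters $(K,H,\eta)$.

1. Solve (3)–(6).
2. Fix the choices of the vertices one at a time, never decreasing the conditional expectation of $\Psi$.
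3. List the set $\mathcal A$ of chosen options with positive score in any order. Let $\mathcal A'$ be the longest prefix with $\sum_{o\in\mathcal A'}c_o\le b$.
4. Put $\ell=\max\{\mu(\mathcal A')/(H+1),\,M\}$. If the first term attains the maximum, return $S=\bigcup_{o\in\mathcal A'}T_o$ and $\ell$. Otherwise return $S=T_{v,M}$, for a vertex $v$ with level $M$, and $\ell$.

---

**Proposition 3** *Algorithm 1 runs in time polynomial in $H$ and the input size. Its output satisfies*
$$c(S)\le b,\qquad M\le\ell\le\gamma^{\mathbf w}(G-S),\qquad(H+2)\,\ell\ge(1-\zeta-\eta)Z.$$

*Proof.* We have $Y_{uv}\in[0,1]$, and (4) gives $\sum_v\mathbb E\,Y_{uv}\le K$. By independence,
$$\mathbb E\,Q_{uv}\le\phi^{-H}e^{(\phi-1)K}=\zeta/(\Delta+1).$$
The variable $Q_{uv}$ is independent of the choice of $v$, and $|N_o|\le\Delta+1$. Together with (6), this yields $\mathbb E\,\Psi\ge(1-\zeta-\eta)Z$.

The conditional expectations are sums of polynomially many products of rational numbers, again by independence. Step 2 therefore takes polynomial time, and it ends with $\Psi\ge(1-\zeta-\eta)Z$.

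Let $o\in\mathcal A$ be chosen by $v$, and let $u\in N_o$. The score of $o$ is positive, so $Q_{uv}<1$. Since $1+(\phi-1)y\ge\phi^y$ on $[0,1]$, it follows that $\sum_{v'\ne v}Y_{uv'}<H$. Hence $\mathcal A$ and all its subsets satisfy Proposition 1 with $\kappa=H+1$. This proves $\ell\le\gamma^{\mathbf w}(G-S)$. The bounds $c(S)\le b$ and $M\le\ell$ hold by construction.

If $\mathcal A'=\mathcal A$, then $\mu(\mathcal A')\ge\Psi$. Otherwise, $\mathcal A'$ together with the next option costs more than $b$. Every option of positive score has $\mu_o>(Z/b)c_o$, so $\mu(\mathcal A')+M>Z$. In both cases,
$$(H+2)\,\ell\ge\mu(\mathcal A')+M\ge(1-\zeta-\eta)Z.\qquad∎$$

### 4.2 The approximation ratio

**Theorem 2** *For arbitrary positive weights and costs, a deterministic polynomial-time algorithm finds a set $S$ with $c(S)\le b$ and a number $\ell$ such that*
$$\ell\le\gamma^{\mathbf w}(G-S)\le\mathrm{OPT}(b)\le\rho\,\ell,$$
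*where $\rho=L+O(L/\ln L)$ is a computable integer depending only on $\Delta$.*

*Proof.* Run Algorithm 1 twice, with the parameters below, and keep the output $(S,\ell)$ with the larger $\ell$. For run $i$, let $Z_i$ be the value of the program and let $(x^i,\pi^i,\lambda^i)$ be an optimal dual solution. Put $R_i=\pi^i(V)+2\lambda^ib$.

*First run.* Take $K=6L^3$, $H=6L^3+6L^2$ and $\eta=1/L$. For $0\le y\le1$ we have $(1+y)\ln(1+y)-y\ge y^2/3$. With $y=1/L$, this gives
$$\zeta\le e^Le^{-K/(3L^2)}=e^{-L}\le1/L.$$
Proposition 3 yields $Z_1\le(1+O(1/L))K\ell$. By (8),
$$w\cdot x^1\le(1+O(1/L))\,\ell\le2\ell,\qquad R_1\le24L^4\ell.\tag{10}$$

*Second run.* Take $K=\lceil\sqrt L\rceil$, $H=\lceil4L/\ln L\rceil$ and $\eta=1/4$. Then
$$\zeta\le e^L(eK/H)^H=e^{-(1-o(1))L}\le1/4.$$
Proposition 3 yields $Z_2\le2(H+2)\ell$. Put $\theta'=5\ln L$, which is at most $K$ because $L\ge L_0$. By (8),
$$\theta'\,w\cdot x^2+R_2\le9Z_2=O(L/\ln L)\,\ell.\tag{11}$$

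*Combining the runs.* Let $S^*$ be any attack of cost at most $b$, let $U\subseteq V$, and let $0\le\theta\le L+2$. Define $N_v$ and $\mu_v$ with respect to $S^*$. Two applications of (9) show that, for $y_1,y_2\ge0$,
$$\begin{aligned}
e^{-\theta y_1-\theta'y_2}&\le(1-y_2)_++e^{-\theta'}e^{-\theta y_1}\\
&\le(1-y_2)_++e^{-\theta'}(1-y_1)_++e^{-\theta}\min\{1,y_1\}.
\end{aligned}$$
Apply Proposition 2(a) with $X=\theta x^1+\theta'x^2$, and use this inequality with $y_i=x^i(N_v)$. By Proposition 2(b), some set $D$ dominating $U$ in $G-S^*$ satisfies
$$W(D)\le\theta\,w\cdot x^1+\theta'\,w\cdot x^2+R_2+L^{-5}R_1+e^{-\theta}\sum_{v\in U}\mu_v\min\{1,x^1(N_v)\}.$$
Now (10), (11) and Proposition 2(c) give
$$W(D)\le\Bigl(\theta+O\Bigl(\frac L{\ln L}\Bigr)\Bigr)\ell+e^{-\theta}\min\Bigl\{2(\Delta+1)\ell,\ \sum_{v\in U}\mu_v\Bigr\}.\tag{12}$$
Take $S^*$ optimal, $U=V$ and $\theta=L$. The last term is then at most $2\ell$, which proves the theorem. ∎

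The number $\ell$ lets us pass from a prescribed budget to a prescribed target.

**Corollary 1** *For EBDP with arbitrary positive weights and costs, a deterministic polynomial-time algorithm finds $S$ with $c(S)\le z^*$ and $\gamma^{\mathbf w}(G-S)\ge r/\rho$.*

*Proof.* Scale the costs to integers. Call an integer budget *successful* if Theorem 2 returns a number $\ell$ with $\rho\ell\ge r$. Every integer budget $b\ge z^*$ is successful, including $c(E)$. Bisection finds a successful $b$ such that $b=0$ or $b-1$ is unsuccessful. In either case $b\le z^*$, and we return the attack computed for $b$. ∎

We have $\rho\le(1+o(1))\ln n$. By Theorem 1(a) and Remark 1, the leading constant in both results is optimal unless NP = RP.

### 4.3 Trading budget for accuracy

With unit costs, a larger budget improves the ratio at exactly the rate permitted by Theorem 1.

**Theorem 3** *Suppose that all deletion costs equal 1 and the weights are arbitrary. Given an integer $b\ge1$ and a rational $1\le\alpha\le\Delta$, a deterministic polynomial-time algorithm finds $S$ with $|S|\le\alpha b$ and*
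$$\mathrm{OPT}(b)\le\bigl(\ln(\Delta/\alpha)+O(L/\ln L)\bigr)\,\gamma^{\mathbf w}(G-S).$$

*Proof.* Compute the attack and the number $\ell$ of Theorem 2. As a second candidate, isolate the $j=\min\{n,\lfloor\alpha b/\Delta\rfloor\}$ heaviest vertices. This deletes at most $\alpha b$ edges and forces at least their total weight $\ell_0$. Let $S$ be the candidate attaining $\ell'=\max\{\ell,\ell_0\}$.

Let $S^*$ be optimal for budget $b$, and let $U$ be its set of endpoints, so that $|U|\le2b$. We claim that
$$\sum_{v\in U}\mu_v\le(4\Delta/\alpha)\,\ell'.$$
If $\alpha b<\Delta$, this follows from $\mu_v\le M\le\ell$. Otherwise $j=n$ or $j\ge\alpha b/(2\Delta)$, and it follows from $\sum_{v\in U}\mu_v\le W(U)\le\max\{1,|U|/j\}\,\ell_0$.

Apply (12) with $\theta=\ln(4\Delta/\alpha)$. It gives a set $D$ dominating $U$ in $G-S^*$ with
$$W(D)\le\bigl(\ln(\Delta/\alpha)+O(L/\ln L)\bigr)\,\ell'.$$
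A minimum weighted dominating set of $G$ still dominates $V\setminus U$ in $G-S^*$. Hence $\mathrm{OPT}(b)\le\gamma^{\mathbf w}(G)+W(D)$. Both $\gamma^{\mathbf w}(G)$ and $\ell'$ are at most $\gamma^{\mathbf w}(G-S)$, and the result follows. ∎

Taking $\alpha=\min\{\Delta,\lfloor n^\tau\rfloor\}$ for rational $\tau$, approximating other values of $\tau$ from below, and using Theorem 1(a), we obtain the following.

**Corollary 2** *Fix $0\le\tau<1$ and assume NP ≠ RP. For VEDP with unit costs and permission to delete $n^\tau b$ edges, polynomial time achieves ratio $(1-\tau+\varepsilon)\ln n$ on large graphs for every fixed $\varepsilon>0$. It does not achieve $(1-\tau-\varepsilon)\ln n$ for any fixed $0<\varepsilon<1-\tau$.*

## 5 Protecting the network

The dual constraints (7) control all attacks simultaneously. They can therefore be built into a program for the defender.

**Theorem 4** *For arbitrary positive weights and deletion costs and rational $0<\varepsilon\le1$, a deterministic polynomial-time algorithm finds $P$ with $|P|\le(1+\varepsilon)f$ and $\mathrm{val}(P)=O(L/\varepsilon)\,\mathrm{val}^*$.*

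*Proof.* Minimize $(L+1)\,w\cdot x+\pi(V)+2\lambda b$ over nonnegative $(x,\pi,\lambda,q)$, subject to $q(V)\le f$ and
$$\mu_o\bigl(x(N_o)+q_v\bigr)+\pi_v+\lambda c_o\ge\mu_o\qquad\text{for every option }o\text{ at every vertex }v.\tag{13}$$
For a fixed level $\mu$ of $v$, the minimum of $\mu x(N_o)+\lambda c_o$ is
$$\mu x_v+\lambda c(T_{v,\mu})+\sum_{uv\in E(v)\setminus T_{v,\mu}}\min\{\mu x_u,\lambda c_{uv}\}.$$
One extra variable for each minimum gives a program of polynomial size. Let $J$ be its optimal value.

*We first show that $J=O(L)\,\mathrm{val}^*$.* Let $P^*$ be an optimal protection, and add $b$ to the cost of each of its edges. The resulting VEDP instance has optimum $\mathrm{val}^*$. Apply Proposition 3 to it with $K=L$, $H=5L$ and $\eta=1/4$. Here $\zeta\le e^{5L}5^{-5L}\le1/4$, so $Z\le14L\,\mathrm{val}^*$. By (8), this instance has a dual solution $(x,\pi,\lambda)$ with
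$$w\cdot x\le14\,\mathrm{val}^*,\qquad R\le112L\,\mathrm{val}^*.$$

In each component $C$ of $(V,P^*)$, choose a lightest vertex $v$ as root. Put $q_v=0$ and $x'_v=x(C)$. At every other vertex $u$, put $q_u=1$ and $x'_u=x_u$. Then $q(V)\le|P^*|\le f$ and $w\cdot x'\le2\,w\cdot x$. Constraint (13) holds trivially at vertices that are not roots.

Let $o=(v,\mu,T)$ be an option of the original instance at a root $v$. The edges of $P^*$ at $v$ lead to vertices of weight at least $w_v\ge\mu$, so none lies in $T_{v,\mu}$. Thus $o'=(v,\mu,T\setminus P^*)$ is an option of the modified instance, of cost at most $c_o$. Moreover, $N_{o'}\setminus N_o$ lies in the component of $v$, so $x(N_{o'})\le x'(N_o)$.

Constraint (7) for $o'$ therefore implies (13) for $o$. So $(x',\pi,\lambda,q)$ is feasible, and $J\le168L\,\mathrm{val}^*$.

*We now round an optimal solution $(x,\pi,\lambda,q)$.* Let $F=\{v:q_v\ge1/(1+\varepsilon)\}$, so that $|F|\le(1+\varepsilon)f$. The greedy algorithm (Chvátal, 1979) gives a dominating set $D_0$ of $G$ with
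$$W(D_0)\le(L+1)\gamma^{\mathbf w}(G)\le(L+1)\,\mathrm{val}^*.$$
Let $P$ contain one edge from each vertex of $F\setminus D_0$ to $D_0$.

After any attack of cost at most $b$ that avoids $P$, the set $D_0$ still dominates $F$. For $v\notin F$ we have $1-q_v\ge\varepsilon/2$, so $(2/\varepsilon)(x,\pi,\lambda)$ satisfies (7) at $v$. Apply Proposition 2 with $U=V\setminus F$ and $X=(2L/\varepsilon)x$, and use (9) with $\theta=L$. This gives a set dominating $V\setminus F$ of weight at most $2J/\varepsilon$. Hence
$$\mathrm{val}(P)\le(L+1)\,\mathrm{val}^*+2J/\varepsilon.\qquad∎$$

By Theorem 1(b), the logarithm is necessary unless NP = RP. The attacker in Theorem 2 needed no extra budget, but the defender does.

**Proposition 4** *Assume the Exponential Time Hypothesis (ETH). No deterministic polynomial-time algorithm finds $P$ with $|P|\le f$ and $\mathrm{val}(P)\le(\log n)^{O(1)}\mathrm{val}^*$, even for unit weights and costs.*

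*Proof.* Manurangsi (2017, Theorem 1) shows that, under ETH, no polynomial-time algorithm distinguishes the following cases for a graph $G_0$ with $n_0$ vertices and an integer $h$:

* $G_0$ has a clique of size $h$;
* every $h$ vertices span at most $\delta\binom h2$ edges.

Here $\delta=n_0^{-1/(\log\log n_0)^{c}}$ for an absolute constant $c>0$. We may assume $h\ge1/\delta$. Otherwise the first case holds exactly when some vertex has degree at least $h-1$.

Take two copies $A=\{a_i\}$ and $A'=\{a'_i\}$ of the vertex set of $G_0$. Join $a_i$ to $a'_j$ when $i=j$ or $ij$ is an edge of $G_0$. Make $A'$ a clique, and add a hub adjacent to all vertices. Put $f=n_0-h$ and $b=\lfloor(h-1)/2\rfloor$.

In the first case, protect the hub edges of the vertices $a_i$ with $i$ outside the clique. Every attack leaves untouched some $a'_j$ with $j$ in the clique. This vertex and the hub dominate the graph, so $\mathrm{val}^*\le2$.

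In the second case, averaging shows that any $h$ vertices of $A$ and any $h$ vertices of $A'$ are joined by at most $4\delta h^2+h\le5\delta h^2$ edges. Given $P$ with $|P|\le f$, take a set $U$ of $h$ vertices of $A$ that $P$ does not touch. Let $B$ consist of $h$ vertices of $A'$ with the most neighbors in $U$. Each vertex of $A'\setminus B$ has at most $5\delta h$ neighbors in $U$. The set $U'$ of vertices of $U$ with at most $10\delta h$ neighbors in $B$ has size at least $h/2$.

Choose a uniformly random subset of $U'$ of size $s=\lfloor1/(44\delta)\rfloor$. Delete all its edges to $B$ and to the hub. This costs at most $11s\delta h\le h/4\le b$.

A vertex of $A'\setminus B$ has at least $j$ chosen neighbors with probability at most $\binom sj(10\delta)^j\le4^{-j}$. By a union bound, for some choice no vertex dominates more than $\lceil\log_2n\rceil$ chosen vertices. Thus $\mathrm{val}(P)\ge s/\lceil\log_2n\rceil$, which exceeds every fixed power of $\log n$.

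Finally, Theorem 2 estimates $\mathrm{val}(P)$ within a factor $O(\log n)$, once the edges of $P$ are made unaffordable. A polylogarithmic approximation would therefore distinguish the two cases. ∎

## 6 Conclusion

In this article, we showed that the polynomial-time threshold for blocking dominating sets by edge deletion is $\ln n$, assuming NP ≠ RP. The algorithm handles arbitrary positive weights and deletion costs, stays within the budget, and certifies its result. For unit costs, we also determined how the threshold falls as the budget grows. For protection, an arbitrarily small fixed fraction of extra edges gives a logarithmic ratio, whereas under ETH the exact budget permits no polylogarithmic one.

We do not know whether the term $O(L/\ln L)$ in Theorem 2 is necessary, or whether Theorem 1 holds for deterministic algorithms under P ≠ NP alone. The best constant in Theorem 4 is also open. So is the extension to probabilistic failures proposed by Mahdavi Pajouh et al. (2015).

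## Appendix

### Proof of Claim 1

(i) Take a labeling that satisfies all constraints, and use the $k$ pairs that it defines. In any test, let $\beta$ be the label of its right vertex. The pair selected at $u_\beta$ covers the test.

(ii) Put $y=|C|/k$ and $C_u=\{\sigma:(u,\sigma)\in C\}$. The left marginal is uniform, so $\mathbb E|C_u|=y$. For a right vertex $v$ and a label $\beta$, let
$$p_{v\beta}=\Pr[\beta\in\psi(C_u)\mid v],\qquad s_v=\sum_\beta p_{v\beta},$$
where $(u,v,\psi)$ is a random constraint. Since $|\psi(C_u)|\le|C_u|$, we have $\mathbb E\,s_v\le y$. The probability that $C$ fails to cover a random test is
$$\Pi=\mathbb E_v\prod_\beta(1-p_{v\beta}).$$
If $y\le\xi$, then $\Pi\ge1-y\ge e^{-y/(1-\xi)}\ge e^{-(1+4\xi)y}$. Assume from now on that $y>\xi$.

Give each $v$ a label $\beta_v$ maximizing $p_{v\beta}$. Give each $u$ a uniformly random label from $C_u$, or any label if $C_u$ is empty. Let $I$ be the indicator of $\beta_v\in\psi(C_u)$, and read $I/|C_u|$ as 0 when $C_u$ is empty.

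The expected value of this labeling is at least $\mathbb E[I/|C_u|]$, which is therefore at most $\delta$. By the Cauchy–Schwarz inequality,
$$\bigl(\mathbb E_v\max_\beta p_{v\beta}\bigr)^2=(\mathbb E\,I)^2\le\mathbb E\bigl[I/|C_u|\bigr]\;\mathbb E|C_u|\le\delta y\le\xi^6.$$
By Markov's inequality, the event $\max_\beta p_{v\beta}\le\xi$ has probability at least $1-\xi^2$. On this event, $\prod_\beta(1-p_{v\beta})\ge e^{-s_v/(1-\xi)}$. Jensen's inequality, conditioned on the event, gives
$$\Pi\ge(1-\xi^2)\exp\Bigl(-\frac{y}{(1-\xi)(1-\xi^2)}\Bigr).$$
For $\xi\le1/10$ we have $(1-\xi)(1-\xi^2)(1+2\xi)\ge1$. We also have $1-\xi^2\ge e^{-2\xi^2}\ge e^{-2\xi y}$. Hence $\Pi\ge e^{-(1+4\xi)y}$. ∎
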